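\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sys}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lexp}{\mathcal{L}_{\exp}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\eps}{\varepsilon}

\title{Bounding the Bisimulations of Defibrillator Loops\\ and of Composed STORMED Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Implantable Cardioverter Defibrillator (ICD) must decide within seconds whether a fast heart rhythm calls for a shock. Abbas, Jang, Jiang and Mangharam modeled the heart and the ICD as a composition of STORMED hybrid systems. Using a separability condition across the components, they showed that this loop has a finite bisimulation, but gave no bound on its size.
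We remove the condition and bound the size. For a loop with $N^2$ piecewise affine heart cells, bounded rates, urgent transitions and duration $D$, the bisimulation has $2^{\mathrm{poly}(N,D)}$ classes, provided the observations have a description of polynomial size.
More generally, consider a hybrid automaton with a Pfaffian description of size $\sigma$. If its executions have at most $U$ state-changing jumps, at most $K$ of them non-urgent, then it has a bisimulation with $2^{4^K\mathrm{poly}(\sigma,U)}$ classes. For polynomial descriptions $4^K$ improves to $2^K$. The latter bound is optimal up to the polynomial factor in the exponent: for $K<U$, some piecewise linear STORMED systems in $\R^4$ need $2^{(U-K)2^{K-1}}$ classes.
\end{abstract}

\section{Introduction}

An ICD watches the electrical signals of the heart and delivers therapy when it detects a dangerous ventricular rhythm. A missed shock can be fatal and an unnecessary one is harmful, so one would like to verify the detection algorithm against a model of the heart. Such a model has infinitely many states. Model checking can be carried out on a finite bisimulation quotient, and its cost then depends on the size of that quotient.

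Abbas, Jang, Jiang and Mangharam \cite{AJJM} built a hybrid model of the heart+ICD loop. Their main theorem says that the loop is STORMED \cite{VPVD} and hence has a finite bisimulation. It rests on a composition theorem for deterministic STORMED systems with bounded state spaces, which assumes \emph{Collection Separability}: when one component is on a guard, any component that is on none must be a uniform distance from all of its own. This excludes two heart cells firing at arbitrarily close but different times. Their theorems do not say how large the quotient is.

The closest quantitative work is by Korovina and Vorobjov \cite{KV06,KV08}. They proved singly exponential upper and lower bounds for bisimulations of Pfaffian dynamical systems and of Pfaffian o-minimal hybrid systems. In an o-minimal hybrid system \cite{LPS}, each reset forgets the continuous state, so the modes can be treated one at a time. The heart and the ICD carry their state across jumps, so every jump forces another round of refinement. Applying an exponential bound at each round would give a tower of exponentials.

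There are also general bounds for sets defined with quantifiers. These include effective o-minimality \cite{BS}, bounds on Betti numbers of sub-Pfaffian sets \cite{GVZ,GV09,Alt}, and the sharp o-minimality of the real exponential \cite{BCN}, whose bounds are polynomial in the degree when the format is fixed. They do not directly bound the quotient. The format here grows with the number of jumps, and telling two states apart may take a sequence of delays whose length is not known in advance.

Our first contribution is a bound for systems whose resets keep memory (Theorem~\ref{thm:size}). Call an edge \emph{lazy} if the system may let time pass while the edge is enabled, and \emph{urgent} otherwise. Suppose that the system and its observations have a Pfaffian description of size $\sigma$, and that executions have at most $U$ state-changing jumps, at most $K$ of them lazy. Then the number $\beta$ of bisimulation classes satisfies
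\[
\log\beta=O(4^K\sigma^8U^5),\qquad\text{and}\qquad \log\beta=O(2^K\sigma^5U^5)\ \text{ for polynomial descriptions.}
\]
For $K<U$ we give piecewise linear STORMED systems with $\sigma=O(1+\log U)$ and $\log\beta\ge (U-K)2^{K-1}$ (Theorem~\ref{thm:lower}). So the worst case is singly exponential in the number of urgent jumps and doubly exponential in the number of lazy ones.

Our second contribution strengthens the two theorems of \cite{AJJM} mentioned above. Every parallel composition of STORMED systems over a common o-minimal structure has a finite bisimulation, without Collection Separability, determinism or boundedness (Theorem~\ref{thm:comp}). This part follows quickly from the jump bound of \cite{VPVD}; the work lies in bounding the size. For the heart+ICD loop with urgent transitions, under the modeling assumptions of Section~\ref{sec:loop}, the size is singly exponential in the number of cells and the duration (Theorem~\ref{thm:loop}). The same theorem allows lazy jumps, such as cells that may fire at an arbitrary moment. The compositions need not themselves be STORMED. Our results concern the size of the quotient, and we make no claim about the time needed to compute it.

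\textbf{Organization.} Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:loop} treats the heart+ICD loop and Section~\ref{sec:comp} treats compositions. Both use the general bound of Section~\ref{sec:size}, where the lower bound is also proved. Section~\ref{sec:count} proves the counting result behind the general bound. Three lemmas are proved in the Appendix.

\section{Hybrid systems and bisimulations}
\label{sec:prelim}

Logarithms are to base 2 and $\|\cdot\|$ is the Euclidean norm.

\subsection{Urgent and lazy transitions}

\begin{defn}
A \emph{hybrid automaton} $\Sys$ has a continuous state space $X\subset\R^n$, a finite set $L$ of modes and a finite set $E$ of edges between modes. Each mode $\ell$ has an invariant $\Inv(\ell)\subset X$ and a flow $\theta_\ell:\R_+\times X\to\R^n$. The flow satisfies $\theta_\ell(0;x)=x$, and $\theta_\ell(t+t';x)=\theta_\ell(t';\theta_\ell(t;x))$ whenever $\theta_\ell(t;x)\in X$. Each edge $e$ has a guard $G_e\subset X$ and a reset $R_e:X\to X$, and is marked \emph{urgent} or \emph{lazy}.
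\end{defn}

A \emph{state} is a pair $q=(\ell,x)$ with $x\in\Inv(\ell)$. If $e$ leads from $\ell$ to $\ell'$, $x\in G_e$ and $R_e(x)\in\Inv(\ell')$, there is a \emph{jump} $q\xrightarrow{e}e(q):=(\ell',R_e(x))$. The jump is \emph{proper} if $e(q)\ne q$ and \emph{idle} otherwise.

Write $q+t=(\ell,\theta_\ell(t;x))$. Let $I(q)$ be the set of $t\ge0$ such that $q+t'$ is a state for all $t'\in[0,t]$, and no urgent edge has a proper jump at $q+t'$ for any $t'\in[0,t)$. For each $t\in I(q)$ there is a \emph{delay} $q\xrightarrow{\tau}q+t$. The set $I(q)$ is an interval containing $0$, and
\begin{equation}\label{eq:shift}
I(q+t)=\{t'\ge0\mid t+t'\in I(q)\}\qquad\text{for }t\in I(q).
\end{equation}
An \emph{execution} is a sequence of delays and jumps. Marking all edges lazy gives the usual semantics of hybrid automata. In the heart and ICD models of \cite{AJJM}, all edges are urgent.

\begin{defn}
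Let $U\ge1$ and $0\le K\le U$ be integers. A set $Q$ of states is \emph{$(U,K)$-bounded} if it is closed under transitions, and every execution in $Q$ has at most $U$ proper jumps, at most $K$ of them along lazy edges.
\end{defn}

A \emph{bisimulation} on $Q$ is a symmetric relation such that, for related $q$ and $q'$, each transition from $q$ is matched by a transition from $q'$ with the same label and a related target. It \emph{respects} a partition $\Pc$ of the states if related states have the same mode and lie in the same block. The largest bisimulation respecting $\Pc$ is an equivalence relation. We write $\beta(Q,\Pc)$ for its number of classes.

\subsection{O-minimality and STORMED systems}

An expansion of the real field is \emph{o-minimal} if its definable subsets of $\R$ are finite unions of points and intervals. Real constants are allowed in definitions. We use three standard facts \cite{vdD}. The members of a definable family have a bounded number of connected components. Witnesses to a definable condition can be chosen by a definable function. A definable function on an open set is $C^1$ on a dense open subset, and in one variable it is $C^1$ outside a finite set.

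The structure $\Lexp=(\R,<,+,\cdot,\exp)$ is o-minimal, and each of its definable sets has an existential definition \cite{W96}.

\begin{defn}[\cite{VPVD}, in the form used in \cite{AJJM}]
A hybrid automaton is \emph{STORMED} if there are a vector $\phi$, reals $b_-<b_+$ and positive reals $d_{min},\epsilon,\zeta$ for which the following hold.

\noindent\textbf{(S)} If an edge $e$ enters a mode and an edge $e'$ leaves it for a different mode, then $R_e(G_e)$ and $G_{e'}$ are at distance more than $d_{min}$.

\noindent\textbf{(T)} The flows have the semigroup property stated above.

\noindent\textbf{(O)} The automaton is definable in an o-minimal structure.

\noindent\textbf{(RM)} If $x^+$ comes from $x^-$ by a flow, or by a reset that changes the mode, then $\phi\cdot(x^+-x^-)\ge\epsilon\|x^+-x^-\|$. If it comes by the reset of a self-loop, then $x^+=x^-$ or $\phi\cdot(x^+-x^-)\ge\zeta$.

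\noindent\textbf{(ED)} On every guard, $b_-<\phi\cdot x<b_+$.
\end{defn}

\subsection{Pfaffian descriptions}

A \emph{Pfaffian chain} of order $r$ on $\R^m$ is a sequence of analytic functions $f_1,\dots,f_r$ on $\R^m$ such that each partial derivative of $f_j$ is a polynomial in $x,f_1,\dots,f_j$. A \emph{Pfaffian function} of order $r$ is a polynomial in $x,f_1,\dots,f_r$. It has \emph{degree} at most $d$ if all of these polynomials do. Polynomials are the Pfaffian functions of order $0$. The terms of $\Lexp$ are Pfaffian, and so is $\arctan u$, with chain $(1+u^2)^{-1},\arctan u$. The expansion of the real field by all Pfaffian functions is o-minimal \cite{W99}. We need the following simplified form of Khovanskii's bound.

\begin{thm}[{\cite{Kh}; see \cite[Cor.~3.3]{GV04}}]\label{thm:kh}
Consider Pfaffian functions on $\R^\nu$ with a common chain of order $R$ and degree at most $\Delta\ge1$. Their common zero set has at most $2^{R^2+1}(4\nu\Delta)^{\nu+R}$ connected components.
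\end{thm}

\begin{defn}\label{def:size}
A \emph{Pfaffian description} of $\Sys$ and a finite partition $\Pc$ consists of formulas for the sets
\begin{align*}
F_\ell&=\{(x,t,x')\mid t\ge0,\ x'=\theta_\ell(t;x),\ x,x'\in\Inv(\ell)\},\\
J_e&=\{(x,x')\mid (\ell,x)\xrightarrow{e}(\ell',x')\},
\end{align*}
and for the part of each block of $\Pc$ in each mode. Each formula is an existentially quantified Boolean combination of inequalities $f>0$, and has at most $\kappa$ variables in all. The functions $f$ come from a set of at most $S\ge2$ Pfaffian functions. Each has at most $\kappa$ arguments, order at most $r$ and degree at most $d\ge2$. The \emph{size} of the description is
\[
\sigma=\kappa+r+\log d+\log S+\log|L|.
\]
The description is \emph{polynomial} if $r=0$. For a description of $\Pc$ alone, the size is $\kappa+r+\log d+\log S$.
\end{defn}

Every automaton and finite partition definable in $\Lexp$ have a Pfaffian description. The size does not depend on the values of the real coefficients. It is logarithmic in the number of modes, which matters for products.

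\section{The heart and ICD loop}
\label{sec:loop}

We first list the features of the model of \cite{AJJM} that we use. Fix constants $a,c\ge1$, a mode graph for one cell, and an automaton for the device. Implied constants in this section depend only on these.

\begin{defn}
A \emph{cardiac loop} with $N^2$ cells and duration $D\ge1$ is a product of $N^2$ cells and the device. Its only invariant is that a global clock, which is never reset, lies in $[0,D]$. An edge of the loop performs one or more component edges together. Its guard is the conjunction of their guards, possibly strengthened by a Boolean combination of other component guards. Let $Q$ be the set of states reachable from a given set of initial states. We require the following.

\noindent\textbf{(C1) Heart.} Each cell has a voltage and at most $c$ clocks or time stamps. Each of its guards is a Boolean combination of at most $c$ affine inequalities. Its resets are affine and do not change the voltage. In each mode of the heart, the vector of voltages obeys an equation $\dot V=AV+b$, and the eigenvalues of $A$ have modulus at most $a$. In each mode, each of the three electrograms $s$ is an affine function of $V$.

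\noindent\textbf{(C2) Device.} The device is definable in $\Lexp$. Its flows involve only its own variables. Its guards and resets may also read $s,\dot s,\ddot s$ for each electrogram.

\noindent\textbf{(C3) Timing.} For each electrogram the device may have a \emph{peak update}, a self-loop enabled only when $\dot s=0\ne\ddot s$. A peak update changes nothing if it has already been performed at the same instant and only peak updates have changed the state since. Apart from peak updates, each component makes at most $c$ proper jumps in any time interval of length 1, along every execution in $Q$.
\end{defn}

The loop of \cite{AJJM} has this form when $s$ and $|s|$ are treated as outputs. Its voltages obey linear equations, and an electrogram is a linear combination of their derivatives. A bound on the conductances gives $a$. The voltages are assumed bounded there, so they move at bounded speed. A cycle of a cell carries its voltage between distinct thresholds and therefore takes a minimum time. A cycle of the sensing automaton through its three modes contains a blanking period. Each discriminator jumps a bounded number of times per beat or per detection window.

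None of the conditions restricts how close in time the jumps of different cells can be. We also allow $A$ to have non-real eigenvalues, and we assume no minimum time between peaks.

\begin{lemma}\label{lem:loop}
In a cardiac loop, every execution in $Q$ has $O(N^6D^2)$ proper jumps. If a finite partition $\Pc$ has a Pfaffian description of size $\sigma_\Pc$, then the loop and $\Pc$ have one of size $O(N^2+\log D+\sigma_\Pc)$.
\end{lemma}

The Appendix gives the proof. We can now state the result for the loop.

\begin{thm}\label{thm:loop}
Consider a cardiac loop with $N^2$ cells and duration $D$, and a finite partition $\Pc$ with a Pfaffian description of size $\sigma_\Pc$. If all edges are urgent, then
\[
\beta(Q,\Pc)\le 2^{(N+D+\sigma_\Pc)^{O(1)}}.
\]
More generally, if every execution in $Q$ has at most $K$ proper lazy jumps, then
\[
\log\beta(Q,\Pc)\le4^K(N+D+\sigma_\Pc)^{O(1)}.
\]
\end{thm}

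\begin{proof}
By Lemma~\ref{lem:loop}, $Q$ is $(U,\min(K,U))$-bounded for some $U=O(N^6D^2)$, and there is a description of size $O(N^2+\log D+\sigma_\Pc)$. Apply Theorem~\ref{thm:size} of Section~\ref{sec:size}.
\end{proof}

\section{Composition without Collection Separability}
\label{sec:comp}

In a \emph{parallel composition} of $\Sys_1,\dots,\Sys_m$, the modes, invariants and flows are products. An edge performs edges of one or more components and leaves the other components unchanged. Its guard may be any definable subset of the set where the participating guards all hold, so synchronization and priorities are allowed. The edges may be marked urgent or lazy in any way.

A composition can violate (S), as observed in \cite{AJJM}. It does inherit a bound on the number of jumps, and this is enough. The bound for a single component is the argument of \cite{VPVD}.

\begin{thm}\label{thm:comp}
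Let $\Sys$ be a parallel composition of STORMED systems $\Sys_1,\dots,\Sys_m$, all definable in one o-minimal structure. Let $Q$ be its set of states, let $\Pc$ be a finite definable partition of $Q$, and put
\[
U=\sum_{i=1}^m\left\lceil 2+(b^i_+-b^i_-)\Big(\frac1{\zeta^i}+\frac1{\epsilon^i d^i_{min}}\Big)\right\rceil .
\]
Then $Q$ is $(U,U)$-bounded and $\beta(Q,\Pc)$ is finite. If $\Sys$ and $\Pc$ have a Pfaffian description of size $\sigma$, then $\log\beta(Q,\Pc)=O(4^U\sigma^8U^5)$. If in addition all edges are urgent, then $\log\beta(Q,\Pc)=O(\sigma^8U^5)$.
\end{thm}

\begin{proof}
Follow one component along an execution, and drop its index. Let $x_1,\dots,x_p$ be the points at which its first $p$ proper jumps start, and put $\psi_j=\phi\cdot x_j$. By (RM) and (ED), the $\psi_j$ form a nondecreasing sequence in $(b_-,b_+)$.

If jump $j<p$ is a self-loop, then $\psi_{j+1}-\psi_j\ge\zeta$. If jump $j>1$ changes the mode, then by (S) the flow between jumps $j-1$ and $j$ moves the state by more than $d_{min}$. Hence $\psi_j-\psi_{j-1}\ge\epsilon d_{min}$. Counting the two kinds of jump gives
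\[
p\le2+(b_+-b_-)\big(1/\zeta+1/(\epsilon d_{min})\big).
\]
A proper jump of $\Sys$ contains a proper jump of some component, so $Q$ is $(U,U)$-bounded. It is $(U,0)$-bounded if all edges are urgent. The remaining claims follow from Theorem~\ref{thm:size}.
\end{proof}

\section{The size of the bisimulation}
\label{sec:size}

We describe a bisimulation by the words that trajectories spell, as Brihaye and Michaux \cite{BM} and Korovina and Vorobjov \cite{KV08} do for a single flow. The recursion below takes one step for each lazy jump and none for an urgent jump.

A \emph{route} $\pi$ is a finite sequence of edges. Suppose $\pi$ contains $j$ lazy edges. To follow it from a state $q$, we alternate delays with proper jumps along its edges, and we prescribe the delays $t_1,\dots,t_j$ before the lazy edges. The other delays are then forced: if an urgent edge has a proper jump at $p+t$ and $t\in I(p)$, then $t=\max I(p)$. So there is at most one such execution. When it exists, we write $q[\pi;t_1,\dots,t_j]$ for the state after its last jump. An \emph{urgent route} has $j=0$, and then we write $q[\pi]$. The empty route is urgent and gives $q$.

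The \emph{color} of a state records its mode, its block of $\Pc$, the edges with a proper jump there and the edges with an idle jump there. For $v\ge0$ we define a labeling $c_v$ and an equivalence relation $\equiv_v$ on all states.
\begin{itemize}
\item The label $c_0(q)$ is the color of $q$. For $v\ge1$, the label $c_v(q)$ is the color of $q$ together with the $\equiv_{v-1}$-class of $e(q)$ for each lazy edge $e$ that has a proper jump at $q$.
\item A \emph{$v$-test} consists of an urgent route $\pi$ of length at most $U$ and labels $\alpha_1,\dots,\alpha_l$, with $l\ge1$. A state $q$ \emph{passes} it if $q[\pi]$ exists and there are $t_1\le\dots\le t_l$ in $I(q[\pi])$ with $c_v(q[\pi]+t_i)=\alpha_i$ for all $i$.
\item We put $q\equiv_vq'$ if $q$ and $q'$ pass the same $v$-tests.
\end{itemize}

\begin{lemma}\label{lem:tests}
Let $\Sys$ and the finite partition $\Pc$ be definable in an o-minimal structure. Then each $\equiv_v$ has finitely many classes, and they are definable. If $Q$ is $(U,K)$-bounded, then $\beta(Q,\Pc)$ is at most the number of classes of $\equiv_K$.
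\end{lemma}

\begin{proof}
By induction on $v$, the labeling $c_v$ is definable and takes finitely many values. So for any state $p$, the interval $I(p)$ splits into maximal intervals on which $t\mapsto c_v(p+t)$ is constant, and their number is bounded independently of $p$. The successive values form the \emph{word} of $p$. The word of $q[\pi]$ determines which tests with route $\pi$ are passed by $q$. Conversely, it is the longest passed sequence with no two adjacent labels equal. Thus $q\equiv_vq'$ if and only if, for each urgent route $\pi$ of length at most $U$, the states $q[\pi]$ and $q'[\pi]$ either both fail to exist or have the same word. This proves the first claim.

Let $Q_v$ consist of the states in $Q$ from which no execution has more than $v$ proper lazy jumps. It is closed under transitions, and $Q_K=Q$. Relate $q$ and $q'$ if $q,q'\in Q_v$ and $q\equiv_vq'$ for some $v\le K$. It suffices to show that this is a bisimulation respecting $\Pc$. The words of $q$ and $q'$ have the same first letter, so $c_v(q)=c_v(q')$. Hence the relation respects $\Pc$ and idle jumps are matched.

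\underline{Case 1: a proper lazy jump $e$.} Then $v\ge1$, and $e$ has a proper jump at $q'$ too. The states $e(q)$ and $e(q')$ lie in $Q_{v-1}$, and they are $\equiv_{v-1}$-equivalent because $c_v(q)=c_v(q')$.

\underline{Case 2: a proper urgent jump $e$.} Again $e$ has a proper jump at $q'$. For each urgent route $\pi$ we have $e(q)[\pi]=q[e\pi]$, and likewise for $q'$. So $e(q)$ and $e(q')$ agree on the tests whose route has length less than $U$. Neither can follow a route of length $U$, since $Q$ is $(U,K)$-bounded. Thus $e(q)\equiv_ve(q')$.

\underline{Case 3: a delay $t\in I(q)$.} Suppose $t$ lies in the $i$th maximal interval for $q$, and choose $t'$ in the $i$th maximal interval for $q'$. By \eqref{eq:shift}, $q+t$ and $q'+t'$ have the same word. The first jump of a nonempty urgent route $\pi$ can only occur at $\max I(q)$. So \eqref{eq:shift} also gives $(q+t)[\pi]=q[\pi]$, where one side exists exactly when the other does. The same holds for $q'$ and $t'$. Thus $q+t\equiv_vq'+t'$.
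\end{proof}

To count the classes of $\equiv_K$ we need a bound that does not depend on the length $l$ of the tests. Fix blocks of variables $y_i\in\R^{k_i}$ for $0\le i\le h$, with each $k_i\ge1$, and put
\[
m_i=k_0+\dots+k_i,\qquad m=m_h,\qquad w=\prod_{i=0}^h(k_i+1).
\]
Let $\Fc$ be a nonempty set of at most $S\ge2$ Pfaffian functions on $\R^m$, each of order at most $r$ and degree at most $d\ge2$. We define Boolean algebras $\Sc_i$ of subsets of $\R^{m_i}$. The algebra $\Sc_h$ is generated by the sets $\{f>0\}$ with $f\in\Fc$. The algebra $\Sc_{i-1}$ is generated by the projections of the members of $\Sc_i$ and, if $k_i=1$, also by the sets
\[
\langle A_1,\dots,A_l\rangle=\{x\mid\exists\,t_1\le\dots\le t_l\ \ \forall j\ \ (x,t_j)\in A_j\},\qquad l\ge1,\ A_j\in\Sc_i .
\]

\begin{prop}\label{prop:count}
If $M$ points of $\R^{k_0}$ are pairwise separated by members of $\Sc_0$, then
\[
\log M\le(wr)^2+O\big(w(m+r)\log(wd)+w\log S\big),
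\]
with an absolute implied constant.
\end{prop}

Section~\ref{sec:count} proves this proposition. It yields the general bound.

\begin{thm}\label{thm:size}
Let $\Sys$ and the finite partition $\Pc$ be definable in an o-minimal structure, and let $Q$ be $(U,K)$-bounded. Then $\beta(Q,\Pc)$ is finite. If $\Sys$ and $\Pc$ have a Pfaffian description of size $\sigma$ and order $r$, then, with an absolute implied constant,
\[
\log\beta(Q,\Pc)=O\big(4^Kr^2\sigma^6U^4+2^K\sigma^5U^5\big).
\]
In particular this is $O(4^K\sigma^8U^5)$, and it is $O(2^K\sigma^5U^5)$ for a polynomial description.
\end{thm}

\begin{proof}
Finiteness follows from Lemma~\ref{lem:tests}. For the bound, fix a mode $\ell$ and write $q=(\ell,x)$. We show that each class of $\equiv_K$ in this mode belongs to a suitable $\Sc_0$.

\textbf{Variables.} Take $h=K+4$ and $y_0=x$. The blocks $y_1,\dots,y_{K+1}$ are scalars $t_1,\dots,t_{K+1}$. The block $y_{K+2}$ has $\kappa(U+1)^2$ variables, $y_{K+3}$ is a scalar $t'$, and $y_{K+4}$ has $2\kappa$ variables. Let $\Fc$ contain the functions of the description, applied to every choice of arguments among the $m$ variables. Add the coordinates, their negatives and their differences. If a member of $\Sc_i$ does not depend on $y_i$, then by projection we may regard it as a member of $\Sc_{i-1}$.

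\textbf{One execution.} Let $\pi$ be a route of length less than $(U+1)^2$ with $j\le K$ lazy edges, and let $\gamma$ be a color. Let $B_{\pi,\gamma}$ be the set of $(x,t_1,\dots,t_{j+1})$ such that $p=q[\pi;t_1,\dots,t_j]$ exists, $t_{j+1}\in I(p)$, and $p+t_{j+1}$ has color $\gamma$. We claim that $B_{\pi,\gamma}\in\Sc_{j+1}$.

We may assume that $\pi$ is a path from $\ell$, since otherwise the set is empty. The execution has at most $(U+1)^2$ delays, and $2n+1\le\kappa$. So $y_{K+2}$ can hold the start point, duration and end point of every delay. We impose the following conditions. The first start point is $x$, and the prescribed durations equal the $t_i$. Each delay satisfies the relation $F$ of its mode. Each jump satisfies the relation $J$ of its edge and is proper. The last point has color $\gamma$. These conditions are Boolean combinations of existential formulas whose witnesses fit in $y_{K+4}$, so they define members of $\Sc_{K+2}$.

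It remains to say that each delay is permitted. For a delay of duration $t$ from $(\ell',z)$, this means that no $t'\in[0,t)$ satisfies
\[
\neg\exists z'\,F_{\ell'}(z,t',z')\ \ \vee\ \bigvee_{e}\exists z',z''\,\big(F_{\ell'}(z,t',z')\wedge J_e(z',z'')\wedge\text{the jump is proper}\big),
\]
where $e$ ranges over the urgent edges leaving $\ell'$. Each existential formula here needs at most $2\kappa$ witnesses. So the display defines a member of $\Sc_{K+3}$, and the condition defines a member of $\Sc_{K+2}$. Intersecting all the conditions and projecting away $y_{K+2}$ proves the claim.

\textbf{Classes.} We prove the following by descending induction on $j=K,\dots,0$. If $\pi$ has $j$ lazy edges and length at most $j(U+1)$, and $C$ is a class of $\equiv_{K-j}$, then
\[
A_{\pi,C}:=\{(x,t_1,\dots,t_j)\mid q[\pi;t_1,\dots,t_j]\text{ exists and lies in }C\}\in\Sc_j .
\]
Consider a $(K-j)$-test with route $\pi'$ and labels $\alpha_1,\dots,\alpha_l$. Suppose that $\alpha_i$ consists of the color $\gamma$ and classes $C_e$ for certain lazy edges $e$. There are no such classes if $j=K$. Put
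\[
A_i=B_{\pi\pi',\gamma}\cap\bigcap_eA_{\pi\pi'e,\,C_e}.
\]
The route $\pi\pi'$ has length less than $(j+1)(U+1)\le(U+1)^2$. So $A_i\in\Sc_{j+1}$, by the claim and the induction hypothesis. The state $q[\pi;t_1,\dots,t_j]$ exists and passes the test exactly on the set $\langle A_1,\dots,A_l\rangle\in\Sc_j$. The state exists exactly when it passes one of the finitely many tests with empty route and $l=1$. Finitely many tests distinguish the classes of $\equiv_{K-j}$, by Lemma~\ref{lem:tests}. Hence $A_{\pi,C}$ is a finite Boolean combination of members of $\Sc_j$.

\textbf{The count.} For $j=0$, we find that the classes of $\equiv_K$ in mode $\ell$ belong to $\Sc_0$. The parameters are
\[
w=(n+1)\,2^{K+2}\big(\kappa(U+1)^2+1\big)(2\kappa+1)=O(2^K\sigma^3U^2),\qquad m=O(\sigma U^2).
\]
Also $\log(wd)=O(\sigma U)$ and $\log|\Fc|=O(\log S+\kappa\log m)=O(\sigma^2U)$. Proposition~\ref{prop:count} gives the stated bound for one mode. Summing over the modes adds $\log|L|\le\sigma$ to the logarithm.
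\end{proof}

\subsection{Example: STORMED systems with large quotients}

In the next construction, each lazy jump after the first doubles the number of iterations of a map. This adapts the doubling formulas of Davenport and Heintz \cite{DH}, with the tent map as in Brown and Davenport \cite{BD}.

\begin{thm}\label{thm:lower}
Let $0\le K<U$. There are a STORMED system in $\R^4$, with constant vector field and piecewise linear resets, and a partition $\Pc$ into two blocks, with the following properties. They have a polynomial description of size $O(1+\log U)$, the reachable set $Q$ is $(U,K)$-bounded, and
\[
\log\beta(Q,\Pc)\ge(U-K)\,2^{K-1}.
\]
For $K=0$ the system is deterministic and $\log\beta(Q,\Pc)\ge U$.
\end{thm}

\begin{proof}
Put $u=U-K$ and $T(x)=1-|2x-1|$. The continuous state is $(x,y,z,c)$ in $X=[0,1]^2\times[-1,1]\times\R$. The modes are the pairs $(i,b)$ with $0\le i\le U$ and $b\in\{0,1\}$. Every mode has invariant $X$ and vector field $(0,0,1,1)$.

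For $1\le i\le U$ and all $b,b'$, there is an edge of \emph{stage} $i$ from $(i-1,b)$ to $(i,b')$. Every guard requires $0\le z\le1$ and $0\le c\le3U$. Every reset sets $z$ to $-1$ and adds $1$ to $c$. The rest of each edge is as follows, where $z$ is the value before the jump.
\begin{itemize}
\item If $K\ge1$, the edges of stage 1 are lazy and set $x$ to $|z|$.
\item The edges of stages $2,\dots,K$ are lazy. They set $y$ to $|z|$ if $b'=0$, and $x$ to $|z|$ if $b'=1$.
\item The edges of stages $K+1,\dots,U$ are urgent and set $x$ to $T(x)$. Their guards also require $x<1/2$ if $b'=0$, and $x\ge1/2$ if $b'=1$.
\end{itemize}
The initial states are the points $(x,1/2,-1,0)$ in mode $(0,0)$. The blocks of $\Pc$ are given by $x=y$ and $x\ne y$. The claims about the size and the number of jumps are immediate. In $Q$ each stage adds at most 3 to $c$, so the constraint on $c$ never blocks a jump.

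\textbf{The system is STORMED.} Resets land in $z=-1$ and guards lie in $z\ge0$, so (S) holds with $d_{min}=1/2$. Properties (T) and (O) are clear. Take $\phi=(0,0,0,1)$. A flow of duration $t$ raises $c$ by $t$ and moves the point by $\sqrt2\,t$. A reset raises $c$ by 1 and moves the point by less than 3. There are no self-loops, so (RM) holds with $\epsilon=1/3$. Finally, (ED) holds with $b_-=-1$ and $b_+=3U+1$.

\underline{Case 1: $K=0$.} If two initial values $x<x'$ produce the same sequence of edges, then by induction $T^U$ is affine on $[x,x']$. The map $T^U$ has $2^U$ affine pieces, and their midpoints give pairwise non-bisimilar states.

\underline{Case 2: $K\ge1$.} Let $\Phi_0$ say that some execution reaches a state with $x=y$ in a mode $(U,b)$. Let $\Phi_j$ say that after some delay both outgoing edges can be taken, and both lead to states that satisfy $\Phi_{j-1}$. Bisimilar states agree on these properties. For $0\le j<K$, a state of $Q$ reached by a jump of stage $K-j$ satisfies
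\[
\Phi_j\iff y=T^{u2^j}(x).
\]
For $j=0$ this holds because the last $u$ stages each apply $T$. For $j\ge1$, the induction hypothesis turns $\Phi_j$ into the existence of $z\in[0,1]$ with $z=T^{u2^{j-1}}(x)$ and $y=T^{u2^{j-1}}(z)$.

Let $\Psi$ say that some jump leads to a state satisfying $\Phi_{K-1}$, and put $M=u2^{K-1}$. For $z\in[0,1]$, let $q_z$ be the reachable state $(0,1/2,z,z+1)$ in mode $(0,0)$. It satisfies $\Psi$ exactly when $T^M(z)=1/2$. This equation has $2^M$ solutions $z_1<\dots<z_{2^M}$. Consider sequences of delays from $q_{z_i}$ along which $\Psi$ alternately holds and fails, and which end where it holds. The longest has $2(2^M-i)$ delays. Bisimilar states have the same maximal length, so the $2^M$ states $q_{z_i}$ are pairwise non-bisimilar.
\end{proof}

Case 2 remains valid if the last $u$ stages are also marked lazy. Taking $u=1$ and $U\ge2$ shows that, under the usual semantics, a STORMED system with $U$ jumps can need $2^{2^{U-2}}$ classes.

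\section{Counting the classes}
\label{sec:count}

This section proves Proposition~\ref{prop:count}. Definability refers to the o-minimal structure of Pfaffian functions. We first represent the members of $\Sc_0$ by signs of continuous functions. We then show that all these functions satisfy the same first-order optimality conditions, whatever the lengths $l$ used to build them. Finally we count critical values.

\subsection{From sets to continuous functions}

Fix an ultrafilter on $(0,1)$ that contains every interval $(0,\delta)$, and let ``almost all'' refer to it. A property of $\eps=(\eps_1,\dots,\eps_p)$ holds \emph{eventually} if for almost all $\eps_1$, for almost all $\eps_2$, and so on, it holds. Informally, $1\gg\eps_1\gg\dots\gg\eps_p$. This defines an ultrafilter on $(0,1)^p$, so every bounded function of $\eps$ has a limit. A property that involves only a subtuple holds eventually exactly when it holds eventually in that subtuple.

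The next lemma combines copies of one approximation at separated scales. We take this idea from the construction of Gabrielov and Vorobjov \cite{GV09}. Here we also need it to preserve the order of points on a line.

\begin{lemma}\label{lem:scales}
\textup{(a)} For $1\le j\le l$, let $C_{j,\eps}$ be a definable family of closed subsets of a compact interval, and let $A_j\subset\R$. Suppose that each $t\notin A_j$ is eventually outside $C_{j,\eps}$. Then, eventually in $(\eps,\eps')$, there is a nondecreasing $g:\R\to\R$ with $g(C_{j,\eps}\cap C_{j,\eps'})\subset A_j$ for all $j$.

\textup{(b)} Let $C_\eps$ be a definable family of closed subsets of a compact box in $\R^k$. Suppose that each point is eventually outside $C_\eps$. Then $\bigcap_{b=1}^{2^k}C_{\eps^b}$ is empty, eventually in $(\eps^1,\dots,\eps^{2^k})$.
\end{lemma}

See the Appendix for the proof.

Let $\Theta\subset(0,1)$ be finite and nonempty. The \emph{caps} of level $i$ are the functions $1/\vartheta-\|y_i\|^2$ on $\R^{m_i}$, for $\vartheta\in\Theta$. A function on $\R^{m_i}$ is \emph{capped} if it is bounded above by one of them. The \emph{generators} of level $i$ are these caps and, for $i=h$, also the functions $f-\vartheta$ with $f\in\Fc$ and $\vartheta\in\Theta$.

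Let $\Gc_i(\Theta)$ be the smallest class of functions that is closed under negation and binary $\min$, and that contains the following. It contains the generators of level $i$. If $i<h$, it also contains
\begin{equation}\label{eq:max}
x\mapsto\max_yv(x,y)\qquad\text{and, if }k_{i+1}=1,\qquad x\mapsto\max_{t_1\le\dots\le t_l}\ \min_jv_j(x,t_j)
\end{equation}
for all capped $v,v_j\in\Gc_{i+1}(\Theta)$. Because of the caps, these maxima are attained in a compact set that can be chosen locally uniformly in $x$. So all members of $\Gc_i(\Theta)$ are continuous and definable.

Put $p_h=1$ and $p_{i-1}=1+2^{k_i}p_i$. Then $p_0<4^m$.

\begin{lemma}\label{lem:sign}
Each $A\in\Sc_i$ has a definable family of functions $v^A_\eps$, indexed by $\eps\in(0,1)^{p_i}$, with two properties. First, $v^A_\eps\in\Gc_i(\Theta)$ whenever $\Theta$ contains the coordinates of $\eps$. Second, for each $x$, the value $v^A_\eps(x)$ is eventually positive if $x\in A$ and eventually negative if $x\notin A$.
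\end{lemma}

\begin{proof}
We use descending induction on $i$. For $\{f>0\}\in\Sc_h$, take $f-\eps$. Complements and intersections are handled by negation and $\min$, with the same parameter $\eps$.

\textbf{Projections.} Let $A$ be the projection of $B\in\Sc_i$, and put $k=k_i$. For the parameter $(\eps_0,\eps^1,\dots,\eps^{2^k})$, take the function
\[
x\mapsto\max_y\ \min\big(1/\eps_0-\|y\|^2,\ v^B_{\eps^1}(x,y),\ \dots,\ v^B_{\eps^{2^k}}(x,y)\big).
\]
If $x\in A$, then all the terms are eventually positive at a fixed witness $y$. If $x\notin A$, fix $\eps_0$ and apply Lemma~\ref{lem:scales}(b) to
\[
C_\eps=\{y\mid\|y\|^2\le1/\eps_0,\ v^B_\eps(x,y)\ge0\}.
\]
Eventually no $y$ makes all the terms nonnegative. The maximum is attained, so it is negative.

\textbf{Ordered sequences.} Let $A=\langle A_1,\dots,A_l\rangle$. For the parameter $(\eps_0,\eps^1,\eps^2)$, take
\[
x\mapsto\max_{t_1\le\dots\le t_l}\ \min_j\ \min\big(1/\eps_0-t_j^2,\ v^{A_j}_{\eps^1}(x,t_j),\ v^{A_j}_{\eps^2}(x,t_j)\big).
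\]
If $x\in A$, fixed witnesses again make this eventually positive. If $x\notin A$, fix $\eps_0$. Apply Lemma~\ref{lem:scales}(a) to the fibers of the $A_j$ over $x$ and to
\[
C_{j,\eps}=\{t\mid t^2\le1/\eps_0,\ v^{A_j}_\eps(x,t)\ge0\}.
\]
Eventually the map $g$ exists. If the maximum were then nonnegative, attained at $t_1\le\dots\le t_l$, the points $g(t_1)\le\dots\le g(t_l)$ would witness $x\in A$. So the maximum is eventually negative.
\end{proof}

\subsection{Optimality conditions}

The following sets record the possible values and gradients of a class of functions. They are a definable version of the Legendrian sets that lie over wave fronts. Condition (ii) is the chain rule along curves that Bolte and Pauwels \cite{BP} use for conservative fields.

\begin{defn}
A \emph{jet set} over $\R^p$ is a definable set $\Lambda$ of triples $(x,z,\xi)\in\R^p\times\R\times\R^p$ such that:
\begin{itemize}
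\item[(i)] the part of $\Lambda$ over any compact set of pairs $(x,z)$ is compact;
\item[(ii)] $\dot z=\xi\cdot\dot x$ along every definable $C^1$ curve in $\Lambda$.
\end{itemize}
It \emph{carries} a function $v$ if it has a point over $(x,v(x))$ for every $x$.
\end{defn}

For a definable $C^1$ function $g$, the set $j(g)=\{(x,g(x),\nabla g(x))\}$ is a jet set. If $\Lambda$ is a jet set and $a\in\R^p$, then so are
\[
-\Lambda=\{(x,-z,-\xi)\mid(x,z,\xi)\in\Lambda\},\qquad \Lambda^a=\{(x,z+a\cdot x,\xi+a)\mid(x,z,\xi)\in\Lambda\}.
\]
A finite union of jet sets is a jet set. Indeed, a definable curve lies piecewise in one of them, and the identity in (ii) extends by continuity to the finitely many remaining points. A jet set over $\R^0$ is a definable subset of $\R$. By (ii) it contains no open interval, so it is finite.

Let $\Lambda$ be a jet set over $\R^p\times\R^k$, and let $\rho\in\R$. Define $\Lambda^\flat$ to be the set of $(x,z,\xi)$ for which there are $y\in\R^k$, points $((x,y),z,(\xi_j,\eta_j))\in\Lambda$ and weights $\lambda_j\ge0$, for $0\le j\le k$, such that
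\begin{equation}\label{eq:flat}
z+\|y\|^2\le\rho,\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\eta_j=0,\qquad\sum_j\lambda_j\xi_j=\xi .
\end{equation}

\begin{lemma}\label{lem:jet}
\textup{(a)} $\Lambda^\flat$ is a jet set over $\R^p$.

\textup{(b)} Let $\Lambda$ carry a continuous definable function $v$. If $y$ is a local maximum point of $v(x,\cdot)$ and $v(x,y)+\|y\|^2\le\rho$, then $\Lambda^\flat$ has a point over $(x,v(x,y))$.

\textup{(c)} Let $k=1$, and let $\Lambda$ carry continuous definable functions $v_1,\dots,v_l$ with $v_j(x,t)\le\rho-t^2$. Then $\Lambda^\flat$ carries the second function in \eqref{eq:max}.
\end{lemma}

This too is proved in the Appendix. Part (c) shows that two points of $\Lambda$ account for an ordered maximum of any length. This is why a lazy jump only doubles $w$.

\subsection{Counting critical values}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
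Let $x^1,\dots,x^M$ be the points, with $M\ge2$. Choose finitely many sets $A\in\Sc_0$ that separate them. By Lemma~\ref{lem:sign} there is one $\eps$ for which all the values $v^A_\eps(x^j)$ have the correct strict signs. Choose $\vartheta\in(0,1)$ with $\|x^j\|^2<1/\vartheta$ for all $j$. Let $\Theta$ consist of $\vartheta$ and the coordinates of $\eps$, so that $|\Theta|\le4^m$.

\textbf{One jet set for all the functions.} Take $\rho=1/\min\Theta$. Let $\Lambda_i$ be the union of the sets $\pm j(g)$ over the generators $g$ of level $i$, together with $\pm\Lambda_{i+1}^\flat$ if $i<h$. Then $\Lambda_i=-\Lambda_i$, so the functions it carries are closed under negation and $\min$. By Lemma~\ref{lem:jet} and descending induction, $\Lambda_i$ is a jet set that carries every member of $\Gc_i(\Theta)$. In particular, $\Lambda_0$ carries
\[
u(x)=\min\big(1/\vartheta-\|x\|^2,\ \min_A|v^A_\eps(x)|\big).
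\]

\textbf{Distinct critical values.} Let $O_j$ be the connected component of $\{u>0\}$ that contains $x^j$. Each $v^A_\eps$ has constant sign on $O_j$, so the $O_j$ are pairwise disjoint. They are bounded and open, and $u$ vanishes on their boundaries. Put
\[
\mu_j(a)=\max_{x\in\overline{O_j}}\big(u(x)+a\cdot x\big).
\]
For $a$ in a small open ball around $0$, every maximizer lies in $O_j$. On a dense open subset of that ball, all the $\mu_j$ are $C^1$. If $x^*$ is a maximizer at such a point $a$, then $\mu_j(a')\ge u(x^*)+a'\cdot x^*$ for all $a'$, with equality at $a'=a$. Hence $\nabla\mu_j(a)=x^*\in O_j$. So for $i\ne j$ the gradient of $\mu_i-\mu_j$ is nonzero there, and the zero set of $\mu_i-\mu_j$ is nowhere dense in the ball. We can therefore fix $a$ in the ball so that $\mu_1(a),\dots,\mu_M(a)$ are distinct.

The jet set $\Lambda_0^a$ carries $u(x)+a\cdot x$. Form $Z=(\Lambda_0^a)^\flat$ with $p=0$, $k=k_0$ and a sufficiently large $\rho$. By Lemma~\ref{lem:jet}, $Z$ is a finite subset of $\R$ that contains every $\mu_j(a)$. Thus $M\le|Z|$.

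\textbf{The size of $Z$.} Unfold the condition $z\in Z$ into a tree. The root has $k_0+1$ children, one for each point of $\Lambda_0$ used in \eqref{eq:flat}. A node that stands for a point of $\Lambda_i$ is labeled by a member of the union defining $\Lambda_i$ that contains the point. If the label is $\pm j(g)$, the node is a leaf. If it is $\pm\Lambda_{i+1}^\flat$, the node has $k_{i+1}+1$ children.

Such a tree has at most $w$ leaves and fewer than $2w$ nodes. Each level has at most $G=(S+1)4^m$ generators, so there are at most $(2G+2)^{2w}$ labeled trees.

Fix a labeled tree. Give each node variables for its point and for the witnesses $y,\lambda_j$ in \eqref{eq:flat}. Write each $\lambda_j$, and the slack $\rho-z-\|y\|^2$, as a square. This gives a system of equations in $\nu=O(wm)$ variables. The equations at internal nodes are polynomial, of degree at most 3. Those at a leaf involve one generator and its gradient, so they have order at most $r$ and degree at most $2d$. Concatenating the chains of the leaves gives a common chain of order at most $wr$.

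The set $Z$ is the union, over all labeled trees, of the values that the root variable $z$ takes on the solution set. Since $Z$ is finite, $z$ is constant on each connected component of a solution set. Theorem~\ref{thm:kh} gives
\[
M\le|Z|\le(2G+2)^{2w}\,2^{(wr)^2+1}\,(8\nu d)^{\nu+wr}.
\]
Taking logarithms and using $m\le w$ completes the proof.
\end{proof}

\section{Conclusion}

Compositions of STORMED systems over a common o-minimal structure have finite bisimulations without any separability across components. For Pfaffian systems with boundedly many jumps, the worst-case quotient is singly exponential in the number of urgent jumps and doubly exponential in the number of lazy ones. Under (C1)--(C3), the urgent heart+ICD loop therefore has a quotient of singly exponential size.

Two gaps remain. For descriptions that are not polynomial, our upper and lower bounds on $\log\beta$ grow as $4^K$ and $2^K$; the difference comes from the factor $2^{R^2}$ in Theorem~\ref{thm:kh}. Also, the lower bound is for general STORMED systems, and the particular loop of \cite{AJJM} may have a much smaller quotient than our bound allows.

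\appendix
\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:loop}}]
\textbf{Jumps.} Call a proper jump of the loop \emph{ordinary} if some component changes its state along an edge other than a peak update. By (C3) there are at most $c(N^2+1)\lceil D\rceil$ ordinary jumps. They cut the execution into $O(N^2D)$ stretches. On each stretch, $V$ follows a single equation $\dot V=AV+b$. Within a stretch, the peak update of an electrogram $s$ changes the state at most once at each zero of $g=\dot s$. It is never enabled if $g$ vanishes identically.

We count the zeros by the classical argument of de la Vall\'ee Poussin. Put $p=N^2$. The function $g$ is a linear form in $\dot V$, and $\ddot V=A\dot V$. By the Cayley--Hamilton theorem,
\[
g^{(p)}=\sum_{j=1}^p\gamma_jg^{(p-j)}\qquad\text{with}\quad|\gamma_j|\le\binom pja^j .
\]
Suppose $g$ has $p$ zeros in a closed interval of length $\delta=1/(2ap)$. Let $M_j$ be the maximum of $|g^{(j)}|$ on that interval. By Rolle's theorem, $g^{(j)}$ has a zero there for each $j<p$, so $M_j\le\delta M_{j+1}$. Therefore
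\[
M_p\le\big((1+a\delta)^p-1\big)M_p\le(\sqrt e-1)M_p .
\]
This forces $M_p=0$, hence $M_0=0$, and $g$ vanishes identically by analyticity. So a nonzero $g$ has at most $p\lceil2apD\rceil=O(N^4D)$ zeros in a stretch. The total number of proper jumps is $O(N^6D^2)$.

\textbf{Description.} Fix a mode of the heart. The vector $(V,1)$ obeys a linear equation whose eigenvalues are $0$ and those of $A$. The entries of its fundamental matrix are real linear combinations of $t^je^{\lambda t}\cos\omega t$ and $t^je^{\lambda t}\sin\omega t$, where $j\le N^2$ and $\lambda+i\omega$ is an eigenvalue. In $F_\ell$, the invariant forces $0\le t\le D$.

Put $M=\lceil aD\rceil$. For each eigenvalue, introduce real variables $z_1,z_2,z_3,u$ and the equations
\[
z_1=e^{\lambda t},\qquad 2M\arctan u=\omega t,\qquad(z_2+iz_3)(1-iu)^M=(1+iu)^M ,
\]
the last of which stands for its real and imaginary parts. Since $|\omega t|/(2M)\le1/2$, these equations have a unique solution, and it satisfies $z_2+iz_3=e^{i\omega t}$. The flow of the heart is polynomial in these variables, $t$ and the initial point. So it is described with $O(N^2)$ variables, by functions of order at most 2 and degree $O(N^2+D)$.

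The guards and resets of the cells use affine functions. In each mode, $s,\dot s,\ddot s$ are affine in $V$. The device is fixed, so by \cite{W96} its flows, resets, guards and negated guards have existential descriptions of total size $O(1)$. There are $2^{O(N^2)}$ modes, and each needs $O(N^2)$ functions. Thus, before we add the formulas for $\Pc$, we have $\kappa=O(N^2)$, $r=O(1)$, $d=O(N^2+D)$ and $\log S+\log|L|=O(N^2)$. Adding those formulas gives the stated size.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:scales}}]
(a) The number of components of $C_{j,\eps}$ is bounded, so it is eventually constant. The components are closed intervals, which we list from left to right. Let $Z$ be the finite set of the limits of their endpoints, over all $j$.

Suppose the endpoints of one component of $C_{j,\eps}$ have limits $\alpha\le\alpha'$. Each point of $(\alpha,\alpha')$ is eventually in $C_{j,\eps}$, so it lies in $A_j$. Hence, for every $\delta>0$, eventually in $\eps'$,
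\begin{equation}\label{eq:near}
C_{j,\eps'}\subset A_j\cup\bigcup_{z\in Z}(z-\delta,z+\delta)\qquad\text{for all }j.
\end{equation}
Eventually in $\eps$, each $C_{j,\eps}$ misses the finite set $Z\setminus A_j$. Fix such an $\eps$. Since the $C_{j,\eps}$ are closed, we can choose $\delta>0$ with two properties: the intervals $(z-\delta,z+\delta)$ for $z\in Z$ are disjoint, and $(z-\delta,z+\delta)$ misses $C_{j,\eps}$ whenever $z\notin A_j$.

Let $g$ send each of these intervals to its center and fix all other points. Then $g$ is nondecreasing. Take $\eps'$ satisfying \eqref{eq:near}, and let $t\in C_{j,\eps}\cap C_{j,\eps'}$. If $t$ lies in the interval around $z\in Z$, then $g(t)=z\in A_j$ by the choice of $\delta$. Otherwise $g(t)=t\in A_j$ by \eqref{eq:near}.

(b) We use induction on $k$. For $k=0$ the claim is the hypothesis. Let $k\ge1$ and write $\eta=(\eps^1,\dots,\eps^{2^{k-1}})$. Let $D_\eta$ be the projection of $\bigcap_{b\le2^{k-1}}C_{\eps^b}$ to the first coordinate. This is a definable family of closed subsets of a compact interval. For fixed $t$, the induction hypothesis applied to the slices over $t$ shows that $t$ is eventually outside $D_\eta$. Part (a), with $l=1$ and $A_1=\emptyset$, shows that $D_\eta\cap D_{\eta'}$ is eventually empty. The claim follows.
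\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:jet}}]
(a) The set $\Lambda^\flat$ is definable. When $(x,z)$ ranges over a compact set, \eqref{eq:flat} bounds $y$. By (i) for $\Lambda$, the tuples $(x,z,y,(\xi_j,\eta_j,\lambda_j)_j)$ that satisfy the defining conditions then form a compact set. Its continuous image is the relevant part of $\Lambda^\flat$, which proves (i).

Along a definable $C^1$ curve in $\Lambda^\flat$, choose the witnesses definably. Outside a finite set they are $C^1$, and there $\dot z=\xi_j\cdot\dot x+\eta_j\cdot\dot y$ for each $j$. Averaging with the weights $\lambda_j$ gives $\dot z=\xi\cdot\dot x$. By continuity this holds everywhere, which proves (ii).

\textbf{Ascent.} For (b) and (c), write
\[
H(x,y,z)=\{\eta\mid\exists\xi\ \ ((x,y),z,(\xi,\eta))\in\Lambda\}.
\]
This set is compact by (i). Let $\Lambda$ carry a continuous definable function $v$. Suppose that $\omega\in\R^k$ satisfies $\eta\cdot\omega>0$ for all $\eta\in H(x,y,v(x,y))$. We claim that $v(x,y+t\omega)>v(x,y)$ for all small $t>0$.

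Put $z(t)=v(x,y+t\omega)$, and choose definably a point $((x,y+t\omega),z(t),(\xi(t),\eta(t)))$ of $\Lambda$. This curve is $C^1$ for small $t>0$, and there $\dot z(t)=\eta(t)\cdot\omega$ by (ii). As $t\to0$, condition (i) and the continuity of $z$ show that $\eta(t)$ is bounded and accumulates only in $H(x,y,z(0))$. So $\dot z(t)>0$ for small $t>0$. Since $z$ is continuous at $0$, the claim follows.

(b) Put $z=v(x,y)$. The set $H(x,y,z)$ is nonempty and compact. If $0$ were outside its convex hull, a separating direction $\omega$ would satisfy the hypothesis of the claim. This contradicts the local maximality of $y$. By Carath\'eodory's theorem, $0$ is therefore a convex combination of $k+1$ points of $H(x,y,z)$. They give a point of $\Lambda^\flat$ over $(x,z)$.

(c) Fix $x$, and let $t_1\le\dots\le t_l$ attain the maximum $z$. Call an index $j$ \emph{active} if $v_j(x,t_j)=z$, and let $Y$ be the set of positions $t_j$ of the active indices. For each $t\in Y$, the set $H(x,t,z)\subset\R$ is nonempty and $z+t^2\le\rho$. If $0$ lies in the convex hull of one of these sets, then two of its points give a point of $\Lambda^\flat$ over $(x,z)$.

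Otherwise, for each $t\in Y$ all the elements of $H(x,t,z)$ have the same sign $\omega(t)\in\{-1,1\}$. Replace every $t_j$ that lies in $Y$, active or not, by $t_j+\delta\omega(t_j)$, and leave the other $t_j$ unchanged. Equal positions move together, so for small $\delta>0$ the sequence remains nondecreasing. By the claim, the active values become larger than $z$. By continuity, the other values remain larger than $z$. This contradicts the maximality of $z$.
\end{proof}

\end{document}
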